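\documentclass[12pt]{article}
\usepackage[sf,bf,small,raggedright]{titlesec}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The optimal probability of error for broadcasting in random recursive {\sc dags}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a random recursive $k$-{\sc dag}, every new vertex samples $k$ older vertices, reads each of their bits with error probability $p$, and adopts the majority. The task is to infer the majority bit of the $k$ roots from the unlabelled graph and its bits. Briend, Devroye, and Lugosi found the value of $p$ beyond which a vote among all vertices is no better than a coin toss. We show that rules which use the graph have no such threshold: their error stays below $1/2$ by an absolute constant for all odd $k\ge3$ and all $p\le 1/2$. As $k\to\infty$, the optimal worst-case error is $e^{-(\gamma+o(1))k}$, where $\gamma\approx0.358$ is explicit and does not depend on $p$. We also determine, up to absolute constants, the advantage of the majority vote over a coin toss for every $k$, $p$, and initial configuration.
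\end{abstract}

\section{Introduction}

A broadcasting problem asks how much can be learned about a bit after it has spread through a network along noisy edges. Evans, Kenyon, Peres, and Schulman \cite{EKPS} answered this for trees with a known root, and Makur, Mossel, and Polyanskiy \cite{MMP} treated layered directed acyclic graphs ({\sc dags}). In a randomly growing network the location of the source is hidden as well. This version was introduced for random recursive trees by Addario-Berry, Devroye, Lugosi, and Velona \cite{ADLV}. Their analysis of the majority vote has been extended to other growing trees by Althaus, Hartung, and Steiner \cite{AHS} and by Kardas, Shneer, and Wachtel \cite{KSW}.

Briend, Devroye, and Lugosi \cite{BDL} moved from trees to $k$-{\sc dags} and found the exact range of noise in which the majority vote beats random guessing. They left open the size of its error, the power of rules that look at the graph, and the optimal probability of error. We address these three questions.

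Section \ref{sec:model} describes the model and Section \ref{sec:results} states the results. The majority vote is analyzed in Section \ref{sec:maj}. In Section \ref{sec:fixed} we show that reconstruction is possible at every noise level. Section \ref{sec:roots} constructs a rule that finds all the roots when $k$ is large, and Section \ref{sec:lower} shows that its error exponent cannot be improved.

\subsection{The model}\label{sec:model}

Fix an odd integer $k\ge3$ and a mutation probability $p\in[0,1/2]$. The vertices of $[k]=\{1,\dots,k\}$ are the \emph{roots}. There are no edges among them, and they have arbitrary fixed colors $\sigma_1,\dots,\sigma_k\in\{+1,-1\}$, read as red and blue. The vertices $u=k+1,k+2,\dots$ are added in turn:
\begin{itemize}
\item $u$ makes $k$ independent uniform draws from $[u-1]$ and is joined by one edge to each member of the set $P_u$ of drawn vertices, its \emph{parents};
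\item each draw produces a vote, which is the color of the drawn vertex, flipped independently with probability $p$;
\item $\sigma_u$ is the majority of the $k$ votes.
\end{itemize}
We write $G_n$ for the graph on $[n]$, $N(v)$ for the set of neighbors of $v$ in $G_n$, and $\Delta_n=\sigma_1+\dots+\sigma_n$.

A \emph{rule} sees the colored graph $G_n$ without labels or edge directions and guesses the sign of $\Delta_k$. It may be randomized. The \emph{majority rule} returns the sign of $\Delta_n$, tossing a coin if $\Delta_n=0$. Its probability of error for the given root colors is $R^{maj}(n,p)$. The \emph{worst-case error} of a rule is its largest probability of error over all colorings of the roots. We let $R^*(n,p)$ be the infimum of the worst-case error over all rules, which may depend on $k$, $n$, and $p$.

\subsection{Related results and our contribution}\label{sec:results}

Let
\[
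\alpha_k=\frac{k}{2^{k-1}}\binom{k-1}{(k-1)/2}\qquad\text{and}\qquad\theta=(1-2p)\alpha_k~.
\]
The number $\alpha_k$ is the mean absolute value of a sum of $k$ random signs, and $\sqrt{k/2}\le\alpha_k\le\sqrt k$. The main theorem of \cite{BDL} says that $\Delta_n/n$ tends to one of two nonzero values if $\theta>1$ and to zero otherwise, and that
\begin{enumerate}[label=(\alph*)]
\item $\limsup_n R^{maj}(n,p)<1/2$ if $\theta>1/2$, that is, if $p<\frac12-\frac1{4\alpha_k}$;
\item $\lim_n R^{maj}(n,p)=1/2$ if $\theta\le1/2$.
\end{enumerate}
No quantitative upper bound accompanies (a). For trees, rules that use the graph are known to succeed beyond the threshold \cite{ADLV}. For $k\ge3$ we are not aware of an earlier analysis of any rule other than majority.

Our main result involves the constant
\begin{equation}\label{eq:gamma}
\gamma=\min_{t\ge1}\left\{1+\log t-2\int_1^t\log\Big(1+\sqrt{(e^{1/s}-1)(e^{1/t}-1)}\Big)\,ds\right\}.
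\end{equation}
We prove that $\gamma>1/5$. Numerical integration gives $\gamma\approx0.358$, attained at $t\approx4.29$.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Let $k\ge3$ be odd and let $n\ge5k$.
\begin{enumerate}[label=(\roman*)]
\item There is an absolute constant $c>0$ such that $R^*(n,p)\le\frac12-c$ for all $p\in[0,1/2]$.
\item As $k\to\infty$, uniformly in $p\in[0,1/2]$ and $n\ge5k$,
\[
R^*(n,p)=e^{-(\gamma+o(1))k}~.
\]
\item Suppose that colors are revealed only at the leaves, that is, the vertices without children. For every $p\in(0,1/2)$ some rule has worst-case error at most $\frac12-c(k,p)$, where $c(k,p)>0$ does not depend on $n$.
\end{enumerate}
All upper bounds are attained by rules that do not depend on $p$.
\end{theorem}
\end{tcolorbox}

Part (i) removes the threshold. Part (ii) is attained by a rule that identifies the set of roots exactly, so $\gamma$ is also the optimal error exponent for that task. Part (iii) shows that the absence of a threshold is not just due to the roots' own colors being on display. It cannot hold at $p=1/2$, where the colors of non-roots are pure noise.

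The second result gives the order of the advantage of the majority rule. It contains both (a) and (b).

\begin{tcolorbox}
\begin{theorem}\label{thm:maj}
There are absolute constants $c,C>0$ such that, for all odd $k\ge3$, all $p\in[0,1/2]$, and all colorings of the roots,
\[
c\,\eta\le\frac12-\lim_{n\to\infty}R^{maj}(n,p)\le C\eta~,\quad\text{where}\quad
\eta=\min\left\{1,\,|\Delta_k|\sqrt{\frac{(2\theta-1)_+}{k}}\right\}.
\]
\end{theorem}
\end{tcolorbox}

Thus the advantage vanishes like the square root of the distance to the threshold. When $|\Delta_k|=1$, the majority rule has limiting error $1/2-O(k^{-1/4})$ even without noise, whereas the optimal error is roughly $0.7^k$ at every noise level.

We borrow several ideas. The reduction of the majority rule to the time of the first tie is from \cite{BDL}. The normalization in Section \ref{sec:maj} is that of the elephant random walk \cite{Bercu}, used for broadcasting in \cite{AHS,KSW}. For that walk, whose drift is linear, Trinas \cite{Trinas} found the limiting probability of a tie after a late start, and it depends on the same combination of parameters as $\eta$. Locating old vertices through small subgraphs with two cycles is due to Briend, Calvillo, and Lugosi \cite{BCL}; see also \cite{BHJL}. Finally, correcting a rough estimate vertex by vertex, and proving optimality by exchanging two vertices, are familiar from community detection \cite{ABH,HWX}. Here we must also deal with unknown arrival times, an unbounded number of late vertices, and colors that carry information about the order of arrival.

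Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{How good is majority voting?}\label{sec:maj}

Assume that $\Delta:=\Delta_k>0$. Given the past, $\sigma_{n+1}$ has mean $F(\Delta_n/n)$, where
\[
F(z)=2\,\PROB\left\{\mathrm{Bin}\left(k,\tfrac{1+(1-2p)z}{2}\right)>\tfrac k2\right\}-1~.
\]
This function is odd, and $F'(z)=\theta(1-(1-2p)^2z^2)^{(k-1)/2}$. Bernoulli's inequality and $\alpha_k^2\ge k/2$ give $F'(z)\ge\theta(1-\theta^2z^2)$. Hence
\begin{equation}\label{eq:F}
\left(\theta z-\theta^3z^3/3\right)_+\le F(z)\le\theta z\qquad(0\le z\le1)~.
\end{equation}
For integers $m\ge k$ and $1\le x\le m$, let $(X_n)_{n\ge m}$ be the walk that starts at $x$, has steps $\pm1$ of conditional mean $F(X_n/n)$, and is stopped at zero. Let $s(m,x)$ be the probability that it never reaches zero. The majority rule is correct before the first tie, and by symmetry it errs with probability $1/2$ from then on. Therefore
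\[
\frac12-\lim_{n\to\infty}R^{maj}(n,p)=\frac{s(k,\Delta)}2~,
\]
and Theorem \ref{thm:maj} follows from the three lemmas of this section.

We use the following comparison. Two walks with steps $\pm1$ and equal parity cannot cross without meeting. They can therefore be coupled to stay ordered if the upper one has the larger drift whenever they meet. For $\theta\le3/4$ we also use
\[
g_n=\prod_{i=m}^{n-1}\left(1+\frac\theta i\right),\qquad V_n=\sum_{i=m+1}^ng_i^{-2}~.
\]
Then $c\le g_n/(n/m)^\theta\le C$, and $M_n=X_n/g_n$ is a nonnegative supermartingale by \eqref{eq:F}.

\subsection{The upper bound}

\begin{lemma}
$s(k,\Delta)\le C\Delta\sqrt{(2\theta-1)_+/k}$.
\end{lemma}

\begin{proof}
First let $\theta>3/4$. Put $\mu=\sqrt{\theta/k}<1$ and $h=\lceil1/\mu\rceil$. We may assume $\Delta<h$. The drift is at most $\mu$ while $X_n<h$. With $r=(1-\mu)/(1+\mu)\in[1-2\mu,e^{-2\mu}]$, comparison with the gambler's ruin problem gives
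\[
s(k,\Delta)\le\frac{1-r^\Delta}{1-r^h}\le\frac{2\mu\Delta}{1-e^{-2}}~.
\]
This suffices because $\theta\le\frac32(2\theta-1)$.

Now let $\theta\le3/4$ and $m=k$. For $h>\Delta$ let $S$ be the exit time of $M_n$ from $(0,h)$. On $\{S>n\}$ we have $M_{n+1}\le h+1$, and the conditional variance of $M_{n+1}$ is at least $\frac7{16}g_{n+1}^{-2}$. The function $\psi(y)=y(2h+2-y)$ is nonnegative and increasing on $[0,h+1]$, and $\E\psi(Z)=\psi(\E Z)-\mathrm{Var}(Z)$ for bounded $Z$. Summing the expected decrements of $\psi(M_{n\wedge S})$ gives
$\frac7{16}V_\infty\PROB\{S=\infty\}\le\psi(\Delta)\le4h\Delta$.
Since $M_n$ reaches $h$ with probability at most $\Delta/h$,
\[
s(k,\Delta)\le\frac\Delta h+\frac{10h\Delta}{V_\infty}~.
\]
This is trivially true for $0<h\le\Delta$ too. If $\theta\le1/2$, then $V_\infty=\infty$ and we let $h\to\infty$. Otherwise $V_\infty\ge ck/(2\theta-1)$ and we take $h=\sqrt{V_\infty}$.
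\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{lem:near}
If $1/2<\theta\le3/4$, then $s(m,x)\ge c\min\{1,x\sqrt{(2\theta-1)/m}\}$ for all $m\ge k$ and $1\le x\le m$.
\end{lemma}

\begin{proof}
Expanding the cube and using \eqref{eq:F}, we get $\E X_{n+1}^3\le(1+3\theta/n)\E X_n^3+4\E X_n$. Since $\E X_n\le xg_n$, it follows that
\[
\E M_n^3\le x^3+4xV_n~,\qquad\text{where}\quad V_n\le Cm\min\left\{\log\frac nm,\frac1{2\theta-1}\right\}.
\]
The lower bound in \eqref{eq:F} gives $\E M_{n+1}\ge\E M_n-g_n^2n^{-3}\E M_n^3$. Thus, for all $n$,
\[
x-\E M_n\le C\sum_{i\ge m}\frac{(i/m)^{3/2}}{i^3}\left(x^3+xm\log\frac im\right)\le Cx\left(\frac{x^2}{m^2}+\frac1m\right).
\]
Choose absolute constants $c_0\in(0,1)$ and $m_0\ge4/c_0$ so that the right-hand side is at most $x/2$ when $m\ge m_0$ and $x\le c_0m$. In that case H\"older's inequality gives
\[
\PROB\{X_n>0\}\ge\frac{(\E M_n)^{3/2}}{(\E M_n^3)^{1/2}}\ge\frac{cx}{\sqrt{x^2+m/(2\theta-1)}}~,
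\]
and we let $n\to\infty$. If $m\ge m_0$ and $x>c_0m$, compare with a walk started at a point of $[c_0m/2,c_0m]$ that has the parity of $x$. If $m<m_0$, all steps up to time $m_0$ are upward with probability at least $2^{-m_0}$, and we apply the previous cases at time $m_0$.
\end{proof}

\begin{lemma}
If $\theta>3/4$, then $s(k,\Delta)\ge c\min\{1,\Delta\sqrt{\theta/k}\}$.
\end{lemma}

\begin{proof}
Raising $p$ until $\theta=3/4$ decreases $F$ on $[0,1]$. By Lemma \ref{lem:near}, therefore, $s(m,x)\ge c$ whenever $m\le2k$ and $x\ge\sqrt k/4$. Put $h=\lfloor\sqrt k/2\rfloor$, so that $\max\{1,h\}\ge\sqrt k/4$. It remains to take $\Delta<h$ and bound the probability of reaching $h$ by time $2k$.

For $n\le2k$ and $0<x<h$, \eqref{eq:F} gives $F(x/n)\ge\delta x$ with $\delta=\theta/(3k)$, and $\delta x\le1/6$. Consider the walk with drift $\delta x$ at $x$, started at $\Delta$ and stopped at $0$ or $h$. It stops at $h$ with probability
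\[
\pi=\frac{r_0+\dots+r_{\Delta-1}}{r_0+\dots+r_{h-1}}~,\qquad r_i=\prod_{j=1}^i\frac{1-\delta j}{1+\delta j}\in\left[e^{-3\delta i^2},e^{-\delta i^2}\right].
\]
Hence $\pi\ge c\min\{1,\Delta\sqrt\delta\}$. The square of this walk gains at least $1$ per step in conditional mean, so its expected duration is at most $h^2\pi\le k\pi/4$. By Markov's inequality it reaches $h$ within $k$ steps with probability at least $3\pi/4$. By comparison, so does $X_n$.
\end{proof}

\section{Reconstruction for every mutation probability}\label{sec:fixed}

In this section $k$ is fixed. Our rules select a vertex without looking at the colors and return its color. Permuting the root colors does not change the law of the observation. We may thus assume that they are arranged uniformly at random, with a given sum $\Delta_k>0$. Let $m_u$ be the conditional mean of $\sigma_u$ given the draws of all vertices. A rule that selects $w$ errs with probability $(1-\E m_w)/2$.

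\begin{lemma}\label{lem:monotone}
We have $m_u\ge0$ for every $u$. Moreover, $m_u\ge1/k$ if $u$ is a root, and $m_u\ge(1-2p)p^{k-1}/k$ if $u$ has a root as a parent.
\end{lemma}

\begin{proof}
Generate each vote by copying the drawn color with probability $1-2p$, forcing red with probability $p$, and forcing blue with probability $p$. Construct a second coloring $\sigma'$ with the same draws and noise, after turning $\Delta_k$ uniformly chosen red roots blue. Then $\sigma'_u\le\sigma_u$ for all $u$. Given the draws, $\sigma'$ has the law of $-\sigma$. Hence $m_u$ is the conditional probability that $\sigma_u\ne\sigma'_u$. For a root this equals $\Delta_k/k$. If $u$ draws the root $r$, then $\sigma_u\ne\sigma_u'$ whenever $\sigma_r\ne\sigma'_r$, that draw is copied, and the other $k-1$ votes are forced to tie.
\end{proof}

To find a root we count subgraphs, as in \cite{BCL}. Let $H$ be a graph on the integers $u_1<\dots<u_m$, and let $d_i$ be the number of its edges from $u_i$ to smaller vertices. A union bound over the draws that produce these edges gives
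\begin{equation}\label{eq:subgraph}
\PROB\{H\subset G_\infty\}\le\prod_{i:\,d_i>0}\left(\frac k{u_i-1}\right)^{d_i},\qquad\text{where } G_\infty=\bigcup_nG_n~.
\end{equation}
Suppose that $H$ has $Dm$ edges and that any $j$ of its vertices span at most $Dj$ edges. Then $\sum_{i\ge j}(d_i-D)\ge0$ for all $j$. Summation by parts shows that
\begin{equation}\label{eq:balanced}
\prod_{i=1}^m y(u_i)^{d_i}\le\prod_{i=1}^m y(u_i)^D\qquad\text{for every nonincreasing } y:\mathbb N\to(0,1]~.
\end{equation}

Let $Z_n$ be the set of vertices of $G_n$ that lie in a copy of the complete bipartite graph $K_{2,3}$, not necessarily induced. Apply \eqref{eq:subgraph} and \eqref{eq:balanced} with $D=6/5$ and $y(u)=1/u$. The expected number of copies in $G_\infty$ is at most $Ck^6(\sum_uu^{-6/5})^5$, so $Z_\infty$ is almost surely finite.

Let $E$ be the event that each of $k+1,k+2,k+3$ draws both $1$ and $2$. It has positive probability and implies $1\in Z_n$. Choose $K=K(k)$ such that $\PROB\{|Z_\infty|>K\}\le e^{-4k}\PROB\{E\}/4$.

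\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Select a uniform vertex of $Z_n$, or of $G_n$ if $Z_n$ is empty. Vertex $1$ is selected with probability at least $\PROB\{E\}/(2K)$. By Lemma \ref{lem:monotone}, the error is at most $1/2-\PROB\{E\}/(4Kk)$. This proves the claim for any finite set of values of $k$. For all large $k$, the rule of Section \ref{sec:roots} has error at most $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Pick a uniform vertex of $Z_n$ and select a uniform leaf among its neighbors. If this is impossible, select a uniform leaf of $G_n$.

For $n/2<u\le n$, consider the event that $u$ draws $1$ and no vertex of $(u,n]$ draws $1$ or $u$. These events are disjoint and independent of $E$. Each has probability at least $n^{-1}(1-4/n)^{kn/2}\ge e^{-4k}/n$. Therefore, with probability at least $e^{-4k}\PROB\{E\}/4$, we have $1\in Z_n$, $|Z_n|\le K$, and vertex $1$ has a child that is a leaf. On this event the rule selects a child of $1$ with conditional probability at least $1/K$. Lemma \ref{lem:monotone} completes the proof.
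\end{proof}

\section{Finding all the roots}\label{sec:roots}

We now prove the upper bound in Theorem \ref{thm:main}(ii). From here on $k\to\infty$. All error terms are uniform in $p$, in $n\ge5k$, and in the vertices and colors involved.

\subsection{The constant $\gamma$}

For $s\ge1$ let
\[
q(s)=1-e^{-1/s}~,\qquad b(s)=\frac{q(s)}{1-q(s)}=e^{1/s}-1~.
\]
A vertex $u>k$ has any given older vertex as a parent with probability
\[
q_u=1-\left(1-\frac1{u-1}\right)^k=q(u/k)+O(1/k)~.
\]
Let $\Phi(t)$ be the expression minimized in \eqref{eq:gamma}, and let $a_t(s)=\sqrt{b(s)/b(t)}$. Differentiation gives
\[
t^2\Phi'(t)=J(t)-1~,\qquad J(t)=\int_1^t\frac{a_t(s)-1}{1+a_t(s)b(t)}\,ds~.
\]
For $a\ge1$, the ratio $(a-1)/(1+ab)$ is increasing in $a$ and nonincreasing in $b$. So $J$ is strictly increasing, with $J(1)=0$. Since $sb(s)$ decreases, $a_5(s)\ge\sqrt{5/s}$ on $[1,5]$. Together with $1+\sqrt5\,b(5)<3/2$, this yields $J(5)\ge\frac23(6-2\sqrt5)>1$. Thus $\Phi$ has a unique minimizer $\tau\in(1,5)$, and $J(\tau)=1$.

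Put $a(s)=a_\tau(s)$ for $s\le\tau$ and $a(s)=1$ for $s>\tau$. Then
\begin{equation}\label{eq:I}
\gamma=1+\log\tau-2I~,\qquad I=\int_1^\tau\log\big(1+a(s)b(\tau)\big)\,ds~.
\end{equation}
By the Cauchy--Schwarz inequality the integrand is at most $\frac12(\frac1s+\frac1\tau)$, whence $\gamma\ge1/\tau>1/5$. The following two quantities will be exponential moments attached to a root and to a vertex born at time $tk$:
\begin{align*}
A&=\int_1^\tau\log\big(1+(a(s)^{-1}-1)q(s)\big)\,ds~,\\
B(t)&=-\frac1t+\int_1^\tau\log\big(1+(a(s)-1)q(\max\{s,t\})\big)\,ds~.
\end{align*}

\begin{lemma}\label{lem:AB}
$A+B(t)\le-\gamma$ for all $t\ge1$, and $A\le-\gamma$.
\end{lemma}

\begin{proof}
We have $1+(a-1)q(t)=e^{-1/t}(1+ab(t))$ for any $a$, and $b(s)/a(s)=a(s)b(\tau)$ for $s\le\tau$. Hence $A=I-\log\tau$ and $B(\tau)=I-1$, so that $A+B(\tau)=-\gamma$. Also,
\[
t^2B'(t)=1-\int_1^t\frac{a(s)-1}{1+a(s)b(t)}\,ds~.
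\]
The integral is nondecreasing in $t$ and equals $1$ at $t=\tau$. So $B$ is maximal at $\tau$. Letting $t\to\infty$ gives the second claim.
\end{proof}

\subsection{The rule}

Let $\eps=k^{-1/5}$. Define $W:[0,1]\to[0,\infty)$ by $W(q(s))=\log a(s)$ for $s\ge1$, $W(0)=0$, and $W(x)=\log a(1)$ for $x>q(1)$. This function is Lipschitz and vanishes on $[0,q(\tau)]$. The rule has three steps, with ties broken at random.
\begin{enumerate}
\item Among pairs of disjoint sets $S,S'$ of $k$ vertices each, with $S$ independent, choose one that maximizes the number $e(S,S')$ of edges between them.
\item For every vertex $v$ compute
\[
\hat x_v=\frac{|N(v)\cap S|}k~,\qquad\hat Y_v=\sum_{u\in N(v)}W(\hat x_u)~.
\]
\item Among the vertices with $\hat x_v\le\eps$, select the $k$ with the largest $\hat Y_v$ and return their majority color. If there are fewer than $k$ such vertices, toss a coin.
\end{enumerate}
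Step 1 finds most of the roots. The number $\hat x_u$ then estimates the age of $u$, and Step 3 favors vertices that have many old neighbors but few in $S$. We compare the computed quantities with
\[
x_v=\frac{|N(v)\cap[k]|}k~,\qquad Y_v=\sum_{u\in N(v)}\log a_u~,
\]
where from now on $a_u=a(u/k)$ for vertices $u>k$ and $a_u=1$ for roots. Neither $x_v$ nor $Y_v$ depends on $n$ once $n\ge\max\{v,5k\}$, so we may estimate them in $G_\infty$.

\subsection{Accuracy of the first two steps}

Call an event \emph{negligible} if its probability is $O(\exp(-k^{6/5}))$. We use McDiarmid's inequality \cite{McD}: a function of $m$ independent variables, each of which affects it by at most $1$, deviates from its mean by more than $y$ with probability at most $2e^{-2y^2/m}$.

\begin{lemma}\label{lem:rough}
Outside a negligible event, $|S\setminus[k]|\le\eps k$, and hence $|\hat x_v-x_v|\le\eps$ for all $v$.
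\end{lemma}

\begin{proof}
Let $D=\lceil k^{3/4}\rceil$ and $L=\lceil6k^{5/4}\rceil$. Call an edge \emph{late} if its larger endpoint exceeds $L$. We first show that each of the following three properties fails on a negligible event.

\emph{(1) Every set of $m$ vertices, $1\le m\le2k$, spans fewer than $Dm$ late edges.} Otherwise take a minimal violating set and keep exactly $Dm$ of its late edges. Then $m>2D$, and \eqref{eq:balanced} applies with $y(u)=k/\max\{u-1,L\}$. On a given vertex set there are at most $(em/2D)^{Dm}\le(ek/D)^{Dm}$ graphs with $Dm$ edges. Also, $\sum_uy(u)^D\le3L(k/L)^D$ and $ek^2/(DL)<1/2$. By \eqref{eq:subgraph}, the failure probability is at most
\[
\sum_{m>2D}\left(3L\,2^{-D}\right)^m\le e^{-ck^{3/2}}~.
\]

\emph{(2) No $D$ vertices of $(k,L]$ are independent.} Given $u_1<\dots<u_D$ in this range, $u_i$ avoids $u_1,\dots,u_{i-1}$ with probability at most $e^{-k(i-1)/L}$. So the failure probability is at most $L^De^{-kD(D-1)/(2L)}\le e^{-ck^{5/4}}$.

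\emph{(3) For all $U\subset[k]$ and $U'\subset(k,L]$ with $|U'|\le k$, the count $e(U,U')$ is within $Dk$ of its mean $|U|\sum_{u\in U'}q_u$.} The count depends on at most $k^2$ draws, so the failure probability is at most $2^{L+1}e^{-2D^2}$.

Assume (1)--(3), and let $Q=\sum_{k<u\le2k}q_u\ge k/3$. The pair $[k]$, $(k,2k]$ is admissible in Step 1, so $e(S,S')\ge kQ-Dk$. On the other hand, at most $2Dk$ edges between $S$ and $S'$ are late. At most $Dk$ have their endpoint in $S$ lying in $(k,L]$. All others join $S\cap[k]$ to $S'\cap(k,L]$. Since $q_u$ decreases, there are at most $|S\cap[k]|Q+Dk$ of these. Therefore $|S\setminus[k]|\le5Dk/Q\le15D\le\eps k$ for large $k$.
\end{proof}

\begin{lemma}\label{lem:scores}
Outside a negligible event, $|\hat Y_v-Y_v|\le C\eps k$ for all $v$.
\end{lemma}

\begin{proof}
Call $u>k$ \emph{bad} if $|x_u-q_u|>\eps$. These events are independent, and each has probability at most $2e^{-2\eps^2k}$. Let $j=\lceil\eps k\rceil$. A bad vertex $u>k^2+1$ has at least $j$ draws in $[k]$, which has probability at most $(k^2/(u-1))^j/j!$. Thus the expected number of bad vertices is
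\[
\mu\le2k^2e^{-2\eps^2k}+k^2/j!\le e^{-k^{3/5}}
\]
for large $k$. The probability that there are $j$ or more is at most $\mu^j\le e^{-k^{7/5}}$.

Assume that there are fewer, and that the conclusion of Lemma \ref{lem:rough} holds. If $u>k$ is not bad, then $|\hat x_u-q(u/k)|\le3\eps$, and so $|W(\hat x_u)-\log a_u|\le C\eps$. Both terms vanish if in addition $u>5k$, since $q(5)<q(\tau)$. They also vanish if $u$ is a root. Each bad vertex contributes at most $\log a(1)$. Hence $\sum_u|W(\hat x_u)-\log a_u|\le C\eps k$.
\end{proof}

\subsection{The probability of missing a root}

\begin{lemma}\label{lem:pair}
Uniformly in $r\le k<v$,
\[
\E e^{-Y_r}\le e^{-\gamma k+o(k)}\qquad\text{and}\qquad\E\left[e^{Y_v-Y_r}\IND\{x_v\le2\eps\}\right]\le e^{-\gamma k+o(k)}~.
\]
\end{lemma}

\begin{proof}
Only $O(k)$ of the $a_u$ differ from $1$. The logarithms of the products below are therefore Riemann sums over a bounded interval, with uniformly Lipschitz integrands. First,
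\[
\E e^{-Y_r}=\prod_{u>k}\big(1+(a_u^{-1}-1)q_u\big)=e^{kA+O(1)}~,
\]
and Lemma \ref{lem:AB} applies. Next, put $t=v/k$. We have $e^{Y_v-Y_r}\le\Pi_1\Pi_2$, where
\[
\Pi_1=\prod_{u\in P_v}a_u~,\qquad\Pi_2=\prod_{u>k,\,u\ne v}a_u^{\IND\{v\in P_u\}-\IND\{r\in P_u\}}~.
\]
The factors of $\Pi_2$ are independent of each other and of $P_v$, which determines $x_v$. For $u>v$ the two indicators have covariance $(1-\frac2{u-1})^k-(1-\frac1{u-1})^{2k}=O(1/k)$. Hence
\[
\log\E\Pi_2=kA+k\int_t^\infty\log\big(1+(a(s)-1)q(s)\big)\,ds+O(1)~.
\]

To handle $\Pi_1$, give $v$ a Poisson$(k)$ number of draws. This number equals $k$ with probability at least $1/(e\sqrt k)$. In the modified model, the older vertices belong to $P_v$ independently, each with probability $\tilde q=1-e^{-k/(v-1)}=q(t)+O(1/k)$. Therefore
\[
\E\left[\Pi_1\IND\{x_v\le2\eps\}\right]\le e\sqrt k\;\PROB\{\mathrm{Bin}(k,\tilde q)\le2\eps k\}\prod_{k<u<v}\big(1+(a_u-1)\tilde q\big)~.
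\]
With $i=\lfloor2\eps k\rfloor$, the binomial probability is at most $\binom ki(1-\tilde q)^{k-i}=e^{-k/t+o(k)}$. The logarithm of the product is $k\int_1^t\log(1+(a(s)-1)q(t))\,ds+O(1)$. Altogether we obtain the bound $e^{k(A+B(t))+o(k)}$, and Lemma \ref{lem:AB} applies again.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}(ii)]
Assume the conclusions of Lemmas \ref{lem:rough} and \ref{lem:scores}. Every root then has $\hat x_r\le\eps$. If Step 3 does not select exactly the roots, some non-root $v$ is preferred to some root $r$, and so
\begin{equation}\label{eq:fail}
x_v\le2\eps\qquad\text{and}\qquad Y_v\ge Y_r-C\eps k~.
\end{equation}
By Lemma \ref{lem:pair}, Markov's inequality, and the union bound, this happens for some $r$ and some $v\le e^{\sqrt k}$ with probability at most $e^{-\gamma k+o(k)}$.

It remains to consider $v>e^{\sqrt k}$. The probability that one of these vertices has at least $j=\lceil\eps k\rceil$ parents in $[5k]$ is at most
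\[
\sum_{v>e^{\sqrt k}}\left(\frac{5k^2}{v-1}\right)^j\le e^{-ck^{13/10}}~.
\]
Otherwise all of them have $Y_v\le C\eps k$, and \eqref{eq:fail} forces $Y_r\le C\eps k$ for some root $r$. By the first bound of Lemma \ref{lem:pair}, this too has probability at most $e^{-\gamma k+o(k)}$.
\end{proof}

\section{A lower bound for all rules}\label{sec:lower}

We show that a red root and a blue vertex born at time $v=\lfloor\tau k\rfloor$ can be mistaken for each other. When $p$ is small, the colors usually prevent this, because one color soon takes over. However, keeping the colors balanced until time $v$ costs only a factor $e^{-o(k)}$, and under this condition they reveal little. Write $M=\{k+1,\dots,v-1\}$ and $h=\lceil k^{1/4}\rceil$.

\subsection{The effect of a single parent}

Let $u\in M$ and $H_u=P_u\setminus\{1\}$. Fix the colors of $2,\dots,u-1$. Let $\lambda_0$ be the conditional law of $(H_u,\sigma_u)$ given $1\notin P_u$, which does not depend on $\sigma_1$. Let $\lambda_\pm$ be its conditional law given $1\in P_u$, when $\sigma_1=\pm1$.

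\begin{lemma}\label{lem:single}
If $|\sigma_2+\dots+\sigma_{u-1}|\le2h$, then $\lambda_0\{\sigma_u=1\}=1/2+o(1)$, and both $\lambda_+$ and $\lambda_-$ are at total variation distance $o(1)$ from $\lambda_0$.
\end{lemma}

\begin{proof}
Put $m=u-2\in[k-1,5k]$. Under $\lambda_0$ the draws are uniform on $m$ vertices. By \eqref{eq:F}, $|\E\sigma_u|\le2h\theta/m=o(1)$.

Given $1\in P_u$, the number $j$ of draws equal to $1$ has mean $k/((u-1)q_u)\le1/q(5)$. It therefore suffices to prove the second claim conditionally on each fixed value of $j$. The other $k-j$ draws are then uniform on the same $m$ vertices.

Regard samples as multisets, and let $k-j<i\le k$. Take a uniform sample of size $i-1$ and add one copy of a uniformly chosen element of its support. Consider a multiset of size $i$ with multiplicities $(n_y)$, having $d$ distinct elements of which $d_1$ occur once. Its probability under this procedure, divided by its probability under uniform sampling, is
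\[
\sum_{y:\,n_y\ge2}\frac{n_ym}{i}\cdot\frac1d=\frac{m(i-d_1)}{id}~.
\]
Under uniform sampling, McDiarmid's inequality gives $d=m(1-e^{-i/m})+o(k)$ and $d_1=ie^{-i/m}+o(k)$ with probability $1-o(1)$. So the ratio tends to $1$ in probability, and the two laws are at distance $o(1)$.

Applying this $j$ times, we couple uniform samples of sizes $k-j$ and $k$ so that, with probability $1-o(1)$, the second contains the first and has the same support. Use the same flips for the shared draws. Then $H_u$ is the same in both experiments, and the numbers of red votes differ by at most $j$. Under $\lambda_0$ this number is $\mathrm{Bin}(k,1/2+o(1))$. It is within $j$ of $k/2$ with probability $O(j/\sqrt k)$, so $\sigma_u$ also agrees with probability $1-o(1)$.
\end{proof}

Cut $M$ into consecutive blocks of length $2h$, the last possibly shorter. Let $\mathcal C$ be the set of colorings of $M$ in which every full block has sum zero. Their partial sums are at most $2h$ in absolute value. Since $\binom{2h}h\ge4^h/(2h+1)$,
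\begin{equation}\label{eq:C}
|\mathcal C|\ge2^{|M|}e^{-o(k)}~.
\end{equation}

\subsection{Ambiguous neighborhoods}

After $k-1$ draws, vertex $v$ has $k\tau q(\tau)+O(k^{2/3})$ parents with probability $1-o(1)$. Its last draw is then new with probability $1-q(\tau)+o(1)$, which is bounded away from $0$ and $1$. Hence there is an \emph{even} integer
\[
d=k\tau q(\tau)+O(k^{2/3})\qquad\text{with}\qquad\PROB\{|P_v|=d\}\ge c/k~.
\]
For $X\subset M$ with $|X|=d$, let $\kappa=\PROB\{P_v=X\}$, which does not depend on $X$. Let $\pi(X)$ be the probability that $X$ is the set of children of vertex $1$ in $M$. Given a coloring in $\mathcal C$, let $\mathcal X$ be the family of subsets of $M$ with exactly $d/2$ vertices of each color.

\begin{lemma}\label{lem:overlap}
For every coloring in $\mathcal C$,
\[
\kappa\sum_{X,X'\in\mathcal X}\min\{\pi(X),\pi(X')\}\ge e^{-\gamma k-o(k)}~.
\]
\end{lemma}

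\begin{proof}
Let $\rho$ be the law of the random subset of $M$ that contains each $u$ independently with odds $a_ub(\tau)=\sqrt{b(u/k)b(\tau)}$. For $|X|=d$,
\[
\pi(X)=e^{O(1)}\tau^{-k}\prod_{u\in X}b(u/k)~,\qquad\rho(X)^2=e^{-2kI+O(1)}\,b(\tau)^d\prod_{u\in X}b(u/k)~.
\]
Moreover, $\binom{v-1}db(\tau)^d\le(1+b(\tau))^{v-1}\le e^k$, and so $\kappa\ge(c/k)e^{-k}b(\tau)^d$. By \eqref{eq:I},
\begin{equation}\label{eq:tilt}
\kappa\,\pi(X)\ge e^{-\gamma k-o(k)}\rho(X)^2~.
\end{equation}

We claim that $\rho(\mathcal X)\ge e^{-o(k)}$. Up to $O(1)$, the mean of $|X|$ under $\rho$ is
\[
k\int_1^\tau\frac{a(s)b(\tau)}{1+a(s)b(\tau)}\,ds=kq(\tau)\big(\tau-1+J(\tau)\big)=k\tau q(\tau)~.
\]
The inclusion probabilities are monotone in $u$, so summation by parts shows that $\sum_{u\in X}\sigma_u$ has mean $O(h)$. By Chebyshev's inequality, with probability at least $1/2$ the set $X$ contains $d/2+O(k^{2/3})$ vertices of each color. The inclusion probabilities are also bounded away from $0$ and $1$. In particular $d\le(1-c)|M|$, so $M$ has at least $d/2$ vertices of each color. Such an $X$ can thus be turned into a member of $\mathcal X$ by $O(k^{2/3})$ insertions and deletions. This changes $\rho(X)$ by a factor $e^{o(k)}$, and each member of $\mathcal X$ arises from at most $k^{O(k^{2/3})}$ sets. The claim follows.

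Since $e^{-Ck}\le\rho(X)\le1$ for all $X$, there is a subfamily $\mathcal X'\subset\mathcal X$ with $\rho(\mathcal X')\ge\rho(\mathcal X)/(Ck)$ on which $\rho$ varies by at most a factor of $2$. Then
\[
\sum_{X,X'\in\mathcal X'}\min\{\rho(X),\rho(X')\}^2\ge\frac12\rho(\mathcal X')^2\ge e^{-o(k)}~,
\]
and \eqref{eq:tilt} finishes the proof.
\end{proof}

\subsection{Exchanging two vertices}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(ii)]
Give the roots $2,\dots,k$ fixed colors with sum zero, and let $\PROB_\pm$ be the law of the process when $\sigma_1=\pm1$. The correct answer is $\sigma_1$. For a colored graph $\omega$ on $[v]$, let $\omega'$ be obtained by exchanging the labels $1$ and $v$.

Vertices after $v$ treat the members of $[v]$ symmetrically. Hence the observation at time $n$ has the same conditional law whether the state at time $v$ is $\omega$ or $\omega'$. For any rule, the sum of the errors under $\PROB_+$ and $\PROB_-$ is therefore at least the sum of the smaller of $\PROB_+(\omega)$ and $\PROB_-(\omega')$. That is,
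\begin{equation}\label{eq:lecam}
2R^*(n,p)\ge\sum_\omega\min\{\PROB_+(\omega),\PROB_-(\omega')\}~.
\end{equation}

Keep only those $\omega$ in which vertex $1$ is red, vertex $v$ is blue, the coloring of $M$ is in $\mathcal C$, and the neighborhoods $X$ of $1$ and $X'$ of $v$ both belong to $\mathcal X$. Such an $\omega$ is specified by the coloring, the pair $X,X'$, and the sets $(H_u)_{u\in M}$. For a given coloring put
\[
\nu_u(H)=\min\{\lambda_0(H,\sigma_u),\lambda_+(H,\sigma_u),\lambda_-(H,\sigma_u)\}~.
\]
By Lemma \ref{lem:single}, $\sum_H\nu_u(H)\ge1/2-o(1)$.

Given that $P_v$ equals a particular member of $\mathcal X$, vertex $v$ is red with probability exactly $1/2$. Indeed, exchanging its red and blue parents preserves the conditional law of its draws and reverses every vote. Multiplying the transition probabilities of $k+1,\dots,v$, we find
\[
\PROB_+(\omega)\ge\frac\kappa2\,\pi(X)\prod_{u\in M}\nu_u(H_u)~,\qquad
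\PROB_-(\omega')\ge\frac\kappa2\,\pi(X')\prod_{u\in M}\nu_u(H_u)~.
\]
Insert these bounds in \eqref{eq:lecam}. Sum over the sets $H_u$, then over $X,X'$ using Lemma \ref{lem:overlap}, and then over the colorings using \eqref{eq:C}. This gives
\[
R^*(n,p)\ge|\mathcal C|\left(\frac12-o(1)\right)^{|M|}e^{-\gamma k-o(k)}\ge e^{-\gamma k-o(k)}~,
\]
which completes the proof of Theorem \ref{thm:main}.
\end{proof}

\section{Concluding remarks}

The threshold of \cite{BDL} belongs to the majority rule and not to the reconstruction problem. For large $k$, the worst-case difficulty of the problem is, to exponential order, that of locating the roots in the uncolored graph.

Several questions remain. We have not determined $R^*(n,p)$ for fixed $k$, and the constants obtained in Section \ref{sec:fixed} are very small. Our lower bound uses root colorings with $|\Delta_k|=1$, and it would be interesting to find the optimal error when a large initial margin is guaranteed. Step 1 of our rule is an exhaustive search taking time $n^{O(k)}$, and we do not know whether the exponent $\gamma$ can be attained in time polynomial in both $n$ and $k$. Finally, when only the leaves are colored, the behavior of the optimal error for large $k$ is open.

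\begin{thebibliography}{99}

\bibitem{ABH} E.~Abbe, A.~S. Bandeira, and G.~Hall. Exact recovery in the stochastic block model. \emph{IEEE Transactions on Information Theory}, 62, 2016.

\bibitem{ADLV} L.~Addario-Berry, L.~Devroye, G.~Lugosi, and V.~Velona. Broadcasting on random recursive trees. \emph{Annals of Applied Probability}, 32:497--528, 2022.

\bibitem{AHS} E.~Althaus, L.~Hartung, and R.~Steiner. A random walk approach to broadcasting on random recursive trees. arXiv:2405.04385, 2024.

\bibitem{Bercu} B.~Bercu. A martingale approach for the elephant random walk. \emph{Journal of Physics A}, 51:015201, 2018.

\bibitem{BHJL} J.~Bj\"orklund, C.~Holmgren, S.~Janson, and T.~Y.~Y. Lo. Approximation of subgraph counts in the uniform attachment model. Preprint, 2023.

\bibitem{BCL} S.~Briend, F.~Calvillo, and G.~Lugosi. Archaeology of random recursive dags and Cooper--Frieze random networks. \emph{Combinatorics, Probability and Computing}, 32, 2023.

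\bibitem{BDL} S.~Briend, L.~Devroye, and G.~Lugosi. Broadcasting in random recursive dags. arXiv:2306.01727, 2023.

\bibitem{EKPS} W.~Evans, C.~Kenyon, Y.~Peres, and L.~J. Schulman. Broadcasting on trees and the Ising model. \emph{Annals of Applied Probability}, 10:410--433, 2000.

\bibitem{HWX} B.~Hajek, Y.~Wu, and J.~Xu. Information limits for recovering a hidden community. \emph{IEEE Transactions on Information Theory}, 63, 2017.

\bibitem{KSW} T.~Kardas, V.~Shneer, and V.~Wachtel. Broadcasting on random trees: martingale methods and error bounds. arXiv:2606.22960, 2026.

\bibitem{MMP} A.~Makur, E.~Mossel, and Y.~Polyanskiy. Broadcasting on random directed acyclic graphs. \emph{IEEE Transactions on Information Theory}, 66, 2020.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{Trinas} H.~Trinas. The prodigal elephant returns: last-return laws in the superdiffusive regime. arXiv:2611.01279, 2026.

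\end{thebibliography}

\end{document}
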